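# Approximate Dynamic Programming Without Approximation Error Under a Concentration Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust approximate dynamic programming (DRADP; Petrik, 2012) bounds the policy loss by the smallest weighted $L_1$ Bellman residual that the features allow, multiplied by the horizon $H$ and a concentration coefficient $C$. No amount of sampling reduces this term. We show that a simulator removes it, under the same concentration assumption. Our method generates its own features and reaches any loss $\delta>0$. For fixed $C$ and a fixed number of actions, its running time is polynomial in $H/\delta$ and independent of the number of states. A lower bound shows that, with two actions, the best possible degree in $H$ is $\Theta(C)$. With $H^{o(C)}$ simulator calls, the DRADP bound cannot be improved by more than a constant factor.

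## 1 Introduction

Approximate dynamic programming (ADP) handles a large Markov decision process (MDP) by searching a small family of value functions. Its guarantees usually depend on how well that family was chosen.

Suppose that all transition probabilities satisfy $P(s,a,s')\le C\mu(s')$ for a distribution $\mu$. The weighted $L_1$ theorem of Petrik (2012, Section 4) states that the DRADP policy $\bar\pi$ has loss

$$
\rho^\star-\rho(\bar\pi)\le 2CH\min_{v\in\operatorname{span}\Phi}\|v-Tv\|_{1,\sigma},
\qquad \sigma=\gamma\mu+(1-\gamma)\alpha. \tag{1}
$$

Here $H=1/(1-\gamma)$, $T$ is the Bellman operator, $\Phi$ is the feature matrix, and $\alpha$ is the initial distribution. With poor features the right-hand side is vacuous.

Later results also depend on the quality of a supplied representation. Petrik and Subramanian (2014) obtain a loss linear in $H$ in polynomial time for state aggregation. Shariff and Szepesvári (2020) plan with general features and core states, at a loss of order $H^2$ times the approximation error. The concentration assumption is now also called pushforward concentrability or coverability. Under it, Xie and Jiang (2021) learn from batch data and Mhammedi et al. (2024) learn with a simulator. Both need a class that contains, or nearly contains, the optimal value function.

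Other methods need no representation. Sparse sampling uses only a simulator, but its cost is exponential in $H$, which is unavoidable for general MDPs (Kearns et al., 2002). Multilevel sampling is polynomial in the inverse accuracy when the discount is fixed (Beck et al., 2023). The random grids of Rust (1997) are polynomial in $H$, but require numerical values of the transition densities.

This paper replaces the right-hand side of (1) by an arbitrary $\delta>0$, without densities or any assumption on approximation quality. With $A$ actions, the results are as follows.

- Given samples from $\mu$, we achieve loss at most $\delta$ at every state in time $(2CH/\delta)^{O(CA\log A)}$ (Theorem 4.2).
- If $\mu$ is unknown, polynomial time for fixed $C$ and $A$ still suffices for the loss under $\alpha$ (Theorem 4.3).
- For fixed $C$, any method that guarantees a fraction less than one half of (1) needs $\Omega(H^{C-3})$ simulator calls (Theorem 5.2).

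To our knowledge, these are the first guarantees under this assumption that use only samples, need no function class, and are polynomial in the horizon. They concern a new method, which calls the simulator both when planning and when acting. The constants are large, and the contribution is theoretical.

The method, *generated-feature ADP* (GADP), runs value iteration orthogonally to the current features and searches directly for the remaining component. Either the iteration contracts at rate $1/2$, whatever the discount, or it produces a new direction that the transitions do not average out. The concentration assumption permits only $O(CA)$ such directions.

Several ingredients have precedents. Separating a slow subspace found from differences of iterates is the recursive projection method of Shroff and Keller (1993). Bertsekas and Castañon (1989), Parr et al. (2007), and Petrik (2007) build representations from Bellman residuals or Krylov vectors. Our counting argument resembles the analysis of Krylov methods for compact linear operators (Moret, 1997). The estimator is a multilevel Picard scheme, as in Beck et al. (2023). What we add is a horizon-free bound on the number of features for the nonlinear, sampled iteration, and the resulting complexity bounds.

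Section 2 fixes the notation and Section 3 defines GADP. Section 4 bounds its policy loss. Section 5 bounds its cost and proves the lower bound.

## 2 Framework and Notation

The MDP has a finite state set, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$, and initial distribution $\alpha$. A stationary randomized policy $\pi$ has transition matrix $P_\pi$, operator $T_\pi v=r_\pi+\gamma P_\pi v$, value function $v_\pi$, and return $\rho(\pi)=\alpha^\top v_\pi$. We write $Tv=\max_\pi T_\pi v$ and mark optimal quantities with a star.

**Assumption 2.1** (Concentration coefficient; Munos, 2003). There are a distribution $\mu$ and a known $C\ge1$ such that $P(s,a,s')\le C\mu(s')$ for all $s,a,s'$.

This assumption is in force throughout. A *simulator call* at $(s,a)$ returns $r(s,a)$ and an independent draw from $P(s,a,\cdot)$. GADP calls the simulator only at states it has already seen. Calls and arithmetic operations have unit cost, and $O(\cdot)$ hides absolute constants.

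Let $\nu_0$ be a distribution that can be sampled; it will be $\mu$ or $\alpha$. Let $\bar P$ be the transition matrix of the uniform policy. Treating distributions as row vectors, define

$$
\nu=\sum_{t\ge0}2^{-t-1}\nu_0\bar P^t,
\qquad\text{so that}\qquad \nu_0\le2\nu,\quad \nu\bar P\le2\nu. \tag{2}
$$

To sample $\nu$, start from $\nu_0$ and take a geometric number of uniformly random actions.

A *sample tree* $\omega$ consists of a root state $s$ and subtrees $\omega_{a,i}$, one for each action $a$ and each $i\ge1$. Given $s$, these are independent sample trees, and the root of $\omega_{a,i}$ has law $P(s,a,\cdot)$. Nodes are generated only when needed.

A *tree function* $h$ is a real function of finitely many nodes. A function of the state is a tree function that reads only the root. Let $\bar h(s)$ be the mean of $h$ given root $s$. With the root drawn from $\nu$, put

$$
\langle g,h\rangle=\mathbb E[gh],\qquad \|h\|^2=\langle h,h\rangle .
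$$

For a family $q=(q_a)$ indexed by actions, put $\|q\|^2=\sum_a\|q_a\|^2$. Define

$$
(Ph)_a=\sum_{s'}P(s,a,s')\bar h(s'),\qquad
(P_nh)_a=\frac1n\sum_{i=1}^n h(\omega_{a,i}),
$$

$$
\Gamma q=\operatorname{clip}_{[0,H]}\Big(\max_a\,[r(s,a)+\gamma q_a]\Big).
$$

Then $\|\Gamma q-\Gamma q'\|\le\|q-q'\|$. If $y$ takes values in $[0,H]$, then $\Gamma Py=(T\bar y)(s)$.

GADP may start from $d\ge0$ supplied features, bounded in absolute value by $B\ge1$. We require only that they are normalized so that their Gram matrix has eigenvalues in $[3/4,5/4]$. The choice $d=0$, $B=1$ is always available. Let $\Pi_0$ be the orthogonal projection onto their span.

For $\nu(s)>0$, let $p_{s,a}(s')=P(s,a,s')/\nu(s')$ on the support of $\nu$. By (2), this support contains that of $P(s,a,\cdot)$. The part of the dynamics that the supplied features miss is measured by

$$
\Lambda=\sum_{s,a}\nu(s)\,\|(I-\Pi_0)p_{s,a}\|^2 .
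$$

The densities $p_{s,a}$ appear only in the analysis.

**Lemma 2.2.**

1. Every tree function satisfies $\|Ph\|\le\sqrt{2A}\,\|h\|$ and $\|P_nh-Ph\|\le\sqrt{2A/n}\,\|h\|$.
2. If the Gram matrix of $h_1,\dots,h_k$ has eigenvalues at most $\lambda$, then $\sum_i\|P(I-\Pi_0)h_i\|^2\le\lambda\Lambda$.
3. $\Lambda\le2AC$.

*Proof.* By (2), $\sum_a\mathbb E[h(\omega_{a,1})^2]\le2A\|h\|^2$. Conditioning on the root, Jensen's inequality gives the first bound of part 1, and the variance of a sample mean gives the second.

At root $s$ we have $(P(I-\Pi_0)h)_a=\langle(I-\Pi_0)p_{s,a},h\rangle$. Part 2 follows from $\sum_i\langle g,h_i\rangle^2\le\lambda\|g\|^2$.

Finally, Assumption 2.1 and (2) give

$$
\Lambda\le\sum_{s':\nu(s')>0}\ \sum_{s,a}\frac{\nu(s)P(s,a,s')^2}{\nu(s')}
\le\sum_{s':\nu(s')>0}C\mu(s')\frac{A\,(\nu\bar P)(s')}{\nu(s')}\le2AC. \qquad\square
$$

## 3 Generated-Feature Approximate Dynamic Programming

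This section defines GADP and shows that it reaches any target Bellman residual $\varepsilon\in(0,1]$. Set

$$
J=\Big\lceil\log_2\frac{4H}{\varepsilon}\Big\rceil,\qquad
b_j=2^{2-j}H,\qquad M=2^{15}A,\qquad
\tau=\frac{b_J}{800A^2(C+d)(4A)^J}.
$$

Thus $\varepsilon/2<b_J\le\varepsilon$. Let $\phi_1,\dots,\phi_m$ be the current features, $U$ their span, and $\Pi$ the orthogonal projection onto $U$.

**Definition 3.1.** A *run* from $w\in U$ starts with $y_0=u_0=0$ and $v_0=D_0=w$. For $j=0,\dots,J$, it sets

$$
Q_j=\sum_{i=0}^jP_{M^{j+1-i}}D_i,\qquad y_{j+1}=\Gamma Q_j,
$$

$$
v_{j+1}=w+y_{j+1}-u_{j+1},\qquad D_{j+1}=v_{j+1}-v_j,
$$

where $u_{j+1}\in U$ is an estimate of $\Pi y_{j+1}$. The run is *ideal* if all these estimates are exact.

Once estimated, the coefficients of each $u_j$ are stored as constants. Each $y_j$, $v_j$, and $D_j$ is then a fixed tree function that can be evaluated exactly on any tree. Sampling noise is part of the function, which is why features can be built from earlier features without a growing demand for precision.

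**Definition 3.2.** GADP repeats the following round.

1. For every $x\in(\tau/m)\mathbb Z^m$ with $|x|_2\le2H$, construct a run from $w=\sum_ix_i\phi_i$. If $m=0$, use only $w=0$.
2. Keep the run for which the coefficient vector of $w-u_J$ has the smallest Euclidean norm.
3. Estimate $\|y_j-y_{j-1}\|$ for $j=1,\dots,J+1$. Index $j$ *passes* if its estimate is at most $b_j$.
4. If every index passes, return $y_J$. Otherwise let $j+1$ be the first failing index, estimate $\|D_j\|$ by $\hat n$, and add the feature $D_j/\hat n$.

We call an execution *accurate* if $\|u_j-\Pi y_j\|\le\tau$ in every run and every norm estimate is within $\tau$. The rest of this section assumes accuracy, which Section 5 shows to hold with high probability. The next two lemmas also assume that the current Gram matrix has eigenvalues in $[1/2,3/2]$. Theorem 3.5 verifies this by induction.

Since $v_j=\sum_{i\le j}D_i$ and $\sqrt{2A/M}=2^{-7}$, Lemma 2.2 gives

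$$
\|Q_j-Pv_j\|\le2^{-7}\sum_{i=0}^j4^{-(j-i)}\|D_i\|. \tag{3}
$$

By linearity, (3) also holds for the difference of two runs. For $j\ge1$, accuracy gives

$$
\|D_j-(I-\Pi)(y_j-y_{j-1})\|\le2\tau,
\qquad\text{and hence}\qquad\|\Pi D_j\|\le2\tau. \tag{4}
$$

**Lemma 3.3.** The run kept in step 2 satisfies $\|v_J-y_J\|\le4(4A)^J\tau$.

*Proof.* For ideal runs, the map $w\mapsto\Pi y_J$ is continuous. It sends $\{w\in U:\|w\|\le H\}$ into itself, because $0\le y_J\le H$. By Brouwer's theorem it has a fixed point $w^\circ$. The ideal run from $w^\circ$, marked by $\circ$, satisfies $v_J^\circ=y_J^\circ$.

The coefficients of $w^\circ$ have norm at most $\sqrt2H$, so some grid point has $\|w-w^\circ\|\le\tau$. For its run, let $E_j=\max_{i\le j}\|v_i-v_i^\circ\|$. Lemma 2.2 and (3) yield

$$
\|y_{j+1}-y_{j+1}^\circ\|\le\|Q_j-Q_j^\circ\|
\le\big(\sqrt{2A}+\tfrac1{32}\big)E_j\le2AE_j.
$$

Consequently $E_0\le\tau$ and $E_{j+1}\le2\tau+2AE_j$, so $E_j\le(4A)^j\tau$. This run therefore has

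$$
\|w-u_J\|=\|v_J-y_J\|\le E_J+2AE_{J-1}\le2(4A)^J\tau.
$$

Minimizing the coefficient norm in place of $\|\cdot\|$ loses a factor of at most $\sqrt3$. $\square$

**Lemma 3.4.** If a round returns $y=y_J$, then $\|\bar y-T\bar y\|_{2,\nu}\le\varepsilon$. Otherwise the index in step 4 satisfies $j\ge1$, and

$$
\|PD_j\|\ge\frac{12}{35}\|D_j\|,\qquad \|D_j\|\ge\frac{b_J}{4A}.
$$

*Proof.* We have $\|D_0\|\le2H\sqrt{3/2}\le b_0$. Index 1 passes because $\|y_1\|\le H$. Suppose that indices $1,\dots,j$ pass, where $j\le J$. By (4) and $\tau\le b_J/32$,

$$
\|D_i\|\le b_i+3\tau\le\tfrac{35}{32}b_i\qquad(i\le j).
$$

Substitution in (3) gives

$$
\|Q_i-Pv_i\|\le b_i/32\qquad(i\le j). \tag{5}
$$

If every index passes, then (5) and Lemma 3.3 imply

$$
\begin{aligned}
\|y_J-\Gamma Py_J\|
&\le\|y_J-y_{J+1}\|+\|Q_J-Pv_J\|+\|P(v_J-y_J)\|\\
&\le\frac{b_J}2+\tau+\frac{b_J}{32}+4\sqrt{2A}\,(4A)^J\tau\le b_J\le\varepsilon .
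\end{aligned}
$$

Conditioning on the root and applying Jensen's inequality proves the first claim.

If $j+1$ is the first failing index, then

$$
\frac{b_j}2-\tau\le\|y_{j+1}-y_j\|\le\|Q_j-Q_{j-1}\|
\le\|PD_j\|+\frac{b_j+b_{j-1}}{32}.
$$

Hence $\|PD_j\|\ge\frac{12}{32}b_j\ge\frac{12}{35}\|D_j\|$. The last claim follows from $\|D_j\|\ge\|PD_j\|/\sqrt{2A}$. $\square$

**Theorem 3.5.** An accurate execution adds at most $14\Lambda\le28AC$ features. It returns a tree function $y$ with values in $[0,H]$ and $\|\bar y-T\bar y\|_{2,\nu}\le\varepsilon$.

*Proof.* We maintain two invariants: the number $k$ of added features is at most $14\Lambda$, and the Gram matrix has eigenvalues in $[1/2,3/2]$. Both hold initially.

Suppose that a round adds $\phi=D_j/\hat n$. Put

$$
\kappa=\frac{4A\tau}{b_J}\le\frac1{1600A(C+d)}.
$$

Lemma 3.4 gives $\tau\le\kappa\|D_j\|$. Together with (4), this yields

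$$
\frac1{1+\kappa}\le\|\phi\|\le\frac1{1-\kappa},\qquad
\|\Pi_0\phi\|\le\|\Pi\phi\|\le\frac{2\kappa}{1-\kappa}.
$$

Thus $|\|\phi\|^2-1|\le3\kappa$, and $|\langle\phi,\phi_i\rangle|\le3\kappa$ for every earlier feature. Moreover,

$$
\|P(I-\Pi_0)\phi\|\ge\frac{12}{35(1+\kappa)}-3\kappa\sqrt{2A}\ge\frac13. \tag{6}
$$

There are now at most $d+28AC+1\le29A(C+d)$ features. Let $G_0$ be the Gram matrix of the supplied ones. The new Gram matrix differs from $\operatorname{diag}(G_0,I)$ by at most $3\kappa$ in each entry, and so by less than $1/4$ in operator norm. This restores the second invariant.

All $k+1$ added features satisfy (6). Lemma 2.2 therefore gives $(k+1)/9\le3\Lambda/2$, which restores the first invariant. Hence some round must return, and Lemma 3.4 bounds the residual. $\square$

The bound $28AC$ depends on neither the horizon nor the target residual.

## 4 Approximation Error Bounds

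We now convert the residual into policy loss. The first lemma is a variant of the standard argument (Munos, 2007; Petrik, 2012).

**Lemma 4.1.** Suppose that $T_\pi v\ge Tv-\zeta\mathbf 1$, and let $e=Tv-v$. Then

$$
v^\star-v_\pi\le\sum_{t\ge1}\gamma^t(P_{\pi^\star}^t-P_\pi^t)e+H\zeta\mathbf 1. \tag{7}
$$

In particular, $\|v^\star-v_\pi\|_\infty\le\gamma CH\|e\|_{1,\mu}+H\zeta$.

*Proof.* Every policy satisfies $v_\pi-v=\sum_{t\ge0}\gamma^tP_\pi^t(T_\pi v-v)$. Use $T_{\pi^\star}v-v\le e$ and $T_\pi v-v\ge e-\zeta\mathbf 1$, and subtract. The two terms $e$ at $t=0$ cancel, which gives (7). For $t\ge1$, the rows of both matrix powers lie between $0$ and $C\mu$. They therefore differ entrywise by at most $C\mu$. $\square$

Since $\gamma\mu\le\sigma$, a policy greedy for an exact residual minimizer already attains half of (1). Generating features removes the rest.

Fix $\delta\in(0,1]$ and $n=\lceil4AH^4/\delta^2\rceil$. At state $s$, the *GADP policy* $\hat\pi$ draws a fresh tree rooted at $s$ and takes an action maximizing $r(s,a)+\gamma(P_ny)_a$. This is a stationary randomized policy. Each of the $A$ sample means has variance at most $H^2/(4n)$. The expected shortfall from a greedy action is at most twice the expected largest error. Lemma 4.1 thus applies to $v=\bar y$ with

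$$
\zeta=H\sqrt{A/n},\qquad H\zeta\le\delta/2. \tag{8}
$$

**Theorem 4.2** (Main theorem). Suppose that Assumption 2.1 holds and that $\mu$ can be sampled. For $\delta\in(0,1]$ and $\beta\in(0,1)$, run GADP with $d=0$, $\nu_0=\mu$, and $\varepsilon=\delta/(4CH)$. With probability at least $1-\beta$,

$$
\rho^\star-\rho(\hat\pi)\le\|v^\star-v_{\hat\pi}\|_\infty\le\delta,
$$

and both planning and each decision use at most

$$
(2CH/\delta)^{O(CA\log A)}\log(2/\beta)
$$

samples and arithmetic operations.

*Proof.* On an accurate execution, (2) and Theorem 3.5 give $\|e\|_{1,\mu}\le2\|e\|_{2,\nu}\le2\varepsilon$. Lemma 4.1 and (8) bound the loss by $2CH\varepsilon+\delta/2=\delta$. The probability and the cost follow from Theorem 5.1 below and $\Lambda\le2AC$. $\square$

The DRADP formulation behind (1) takes $\mu$ as an input. GADP can do without it, because Theorem 3.5 holds for every $\nu_0$.

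**Theorem 4.3.** Suppose that Assumption 2.1 holds with $\mu$ unknown, and that $\alpha$ can be sampled. Run GADP with $d=0$, $\nu_0=\alpha$, and the value of $\varepsilon$ in (9). With probability at least $1-\beta$, we have $\rho^\star-\rho(\hat\pi)\le\delta$, and both planning and each decision cost at most

$$
(2CH/\delta)^{O(C^2A\log^2A)}\log(2/\beta).
$$

*Proof.* Set

$$
\ell=\Big\lceil\log_2\frac{16H^3}{\delta}\Big\rceil,\qquad
R=6C(4A)^\ell,\qquad
\varepsilon=\frac{\delta}{8CHR^{\lceil2C\rceil}}. \tag{9}
$$

We show that no policy is likely to reach the states that $\nu$ covers badly. The sets $Z_i=\{s:\mu(s)>R^i\nu(s)\}$ decrease with $i$ and satisfy $\nu(Z_i)\le R^{-i}$. For some $0\le i<\lceil2C\rceil$, the band $W=Z_i\setminus Z_{i+1}$ has $\mu(W)\le1/(2C)$. Every transition therefore lands in $W$ with probability at most $1/2$.

Fix a stationary policy $\pi$, with trajectory $s_0\sim\alpha,s_1,\dots$. Since $P_\pi\le A\bar P$, any measure $\xi\le c\nu$ satisfies $\xi P_\pi^j\le c(2A)^j\nu$. Let $\theta$ be the first time $t\ge1$ with $s_t\in Z_{i+1}$. The event $\theta\le t$ can occur in three ways.

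1. We have $\theta\le\ell$. Since $\alpha\le2\nu$, this has probability at most $4(2A)^\ell/R$.
2. We have $\theta>\ell$, and the $\ell$ preceding states all lie in $W$. This has probability at most $t2^{-\ell}$.
3. We have $\theta>\ell$, and one of those states, $s_u$ with $u\ge1$, lies outside $Z_i$. For each fixed $u\ge1$, the law of $s_u$ outside $Z_i$ is at most $C\mu\le CR^i\nu$. A union bound over $u$ and $j=\theta-u$ gives probability at most
$$
t\sum_{j=1}^{\ell}CR^i(2A)^jR^{-i-1}\le2tC(2A)^\ell/R .
$$

Summing gives $\Pr(s_t\in Z_{i+1})\le2t\,2^{-\ell}$ for $t\ge1$. Outside $Z_{i+1}$, the law of $s_t$ is at most $CR^{\lceil2C\rceil}\nu$. The residual $e=T\bar y-\bar y$ satisfies $|e|\le H$ and $\|e\|_{1,\nu}\le\varepsilon$, so

$$
\mathbb E|e(s_t)|\le CR^{\lceil2C\rceil}\varepsilon+2tH2^{-\ell}.
$$

Applying this to $\pi^\star$ and $\hat\pi$ in (7) gives

$$
\rho^\star-\rho(\hat\pi)\le2CHR^{\lceil2C\rceil}\varepsilon+4H^32^{-\ell}+\delta/2\le\delta.
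$$

Finally, $\log(1/\varepsilon)=O(C\log A\cdot\log(2CH/\delta))$, and Theorem 5.1 gives the probability and the cost. $\square$

## 5 Computational Complexity

This section first bounds the cost of GADP and then shows that an exponent linear in $C$ is necessary. Put $K=(2(C+d)H/\varepsilon)^{\log_2A}$.

**Theorem 5.1.** GADP can be implemented so that, with probability at least $1-\beta$, its execution is accurate and costs at most

$$
B^4K^{O(1+d+\Lambda)}\log(2/\beta).
$$

On this event, evaluating the returned function on a tree with any root costs $K^{O(1+\Lambda)}$.

*Proof.* The invariants of Theorem 3.5 hold as long as all earlier estimates are accurate. In that case $m$, $1/\tau$, and $(3AM)^{J+1}$ are all $K^{O(1)}$.

*Evaluation.* Let $N_j$ count the nodes at which the current features are needed in order to evaluate $v_0,\dots,v_j$ at a root. The child values used in $Q_0,\dots,Q_{j-1}$ are among those used in $Q_j$. Therefore

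$$
N_0=1,\qquad N_{j+1}\le1+A\sum_{i=0}^jM^{j+1-i}N_i .
$$

Induction gives $N_j\le(3AM)^j$. Each round thus multiplies the cost of evaluating all features by at most $K^{O(1)}$. There are at most $14\Lambda+1$ rounds.

*Magnitudes.* The coefficient vectors of $w$ and $u_j$ have norm $O(H)$, and $\hat n\ge b_J/(8A)$. Each round therefore multiplies a computable uniform bound on the features by at most $K^{O(1)}$. Every function that occurs is bounded by $BK^{O(1+\Lambda)}$.

*Estimation.* The coefficients of $\Pi y_j$ are $G^{-1}c$, where $G$ is the Gram matrix and $c_i=\langle\phi_i,y_j\rangle$. We have $\|G^{-1}\|\le2$ and $|c|_2=O(H)$. It suffices to estimate the entries of $G$ and $c$ to within a small absolute multiple of $\tau/(mH)$. A norm is known to within $\tau$ once its square is known to within $\tau^2$.

Each of these quantities is the mean of a bounded tree function, and we estimate it on fresh independent trees. Conditionally on the past, Hoeffding's inequality shows that $B^4K^{O(1+\Lambda)}\log(2/\beta')$ trees give failure probability $\beta'$.

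A round has at most $(1+4Hm/\tau)^m=K^{O(m)}$ grid points, where $m\le d+14\Lambda$. Each point needs $K^{O(1)}$ estimates. In round $k\ge1$, divide a failure probability of $\beta2^{-k-1}$ equally among them. The total is at most $\beta/2$.

Lastly, $N$ draws from $\nu$ take $O(N+\log(2/\beta))$ steps, except with probability $\beta/2$. Multiplying the counts proves the theorem. $\square$

Supplied features now affect only the cost. The better they span the transition densities, the smaller $\Lambda$ is, and the cheaper each decision becomes.

The lower bound adapts the hidden-path idea of Kearns et al. (2002) by making each stage of the path slow. The planner may sample $\mu$ and $\alpha$, call the simulator at any state, and keep memory between decisions. Each sample or call counts as a query.

**Theorem 5.2.** Let $C\ge3$ be an integer, $\eta\in(0,1/3)$, and $\lambda\in(0,1]$. Suppose that

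$$
n+1\le\frac\eta H\left(\frac{\eta(H-1)}{C-2}\right)^{C-2}.
$$

There is a finite family of two-action MDPs that satisfy Assumption 2.1 with the same uniform $\mu$, such that:

1. With only the constant feature, the right-hand side of (1) is at most $2\lambda H$ on every member.
2. Every planner that makes at most $n$ queries in advance and at most $n$ per decision has expected loss at least $(1-3\eta)\lambda H$ on some member.

*Proof.* Put $k=C-2$ and $p=k/(\eta(H-1))$. The hypothesis implies $p<1$.

Partition $N$ states uniformly at random into $C$ classes of equal size: levels $0,\dots,k$ and a dead class. Give each state an independent, uniformly random *correct* action. A transition to a class chooses a uniform member of that class, so Assumption 2.1 holds.

At a level below $k$, the correct action advances one level with probability $p$ and otherwise stays at the same level. The other action leads to the dead class. Level $k$ and the dead class are never left. The reward is $\lambda$ at level $k$ and zero elsewhere, and $\alpha$ is uniform on level 0.

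The function $v=0$ has $\|v-Tv\|_{1,\sigma}=\gamma\lambda/C$, which proves part 1. Always taking the correct action gives

$$
\rho^\star\ge\lambda H\left(\frac{\gamma p}{1-\gamma+\gamma p}\right)^k
=\lambda H(1+\eta/k)^{-k}\ge(1-\eta)\lambda H .
$$

Choose $t_0$ with $\gamma^{t_0}\le\eta/2$. Up to time $t_0$, the planner encounters at most $q=O((t_0+1)(n+1))$ states. Compare this interaction with an idealized one. There, each returned state has a uniformly chosen unused label, its prescribed class, and a fresh correct action. An unused label named by the planner receives an independent uniform class and correct action.

Condition on the classes of the states seen so far. An actual draw repeats a state with probability at most $qC/N$, and otherwise its label is uniform among the unused ones. The class of a newly named state is within $O(qC/N)$ of uniform in total variation. The two interactions can therefore be coupled with failure probability $O(q^2C/N)$. Take $N$ large enough that this is at most $\eta/2$.

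In the idealized interaction, consider the tree of simulated and executed descendants of the initial state. Its hidden classes and correct actions are independent of the labels, the planner's randomness, and all other trees. Run the planner with every reward in this tree reported as zero. The resulting shape is independent of the hidden variables, and this run agrees with the true one until a node of level $k$ is created.

Along any fixed path, each action is correct independently with probability $1/2$. The path passes a given level with probability at most

$$
\frac{p/2}{1-(1-p)/2}\le p.
$$

Any fixed node is therefore at level $k$ with probability at most $p^k$.

By time $t$, at most $t(n+1)$ nodes have been added to the tree. The expected return in the idealized interaction is thus at most

$$
\lambda\sum_{t\ge0}\gamma^t\,t(n+1)p^k\le\lambda H^2(n+1)p^k\le\eta\lambda H.
$$

Truncation at $t_0$ and failure of the coupling add at most $\eta\lambda H$. The loss averaged over the family is at least $(1-3\eta)\lambda H$, which proves part 2. $\square$

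For fixed $C$ and $\eta$, the threshold in Theorem 5.2 is of order $H^{C-3}$. Below it, no method can guarantee appreciably less than half of (1), the fraction given by Lemma 4.1. With $H^{O(C)}$ queries, Theorem 4.2 reduces the loss on two-action MDPs to any fixed $\delta$, or even to $1/H$.

## 6 Conclusion

Under the concentration assumption of DRADP, a simulator suffices to remove the approximation error at a cost polynomial in the horizon and independent of the number of states. For a fixed number of actions and access to $\mu$, the optimal degree is of order $C$. Three questions remain open here: the optimal dependence of the degree on $A$, whether the power of $1/\delta$ can be made independent of $C$, and whether degree $O(C)$ is attainable when $\mu$ is unknown.
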